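# SHARP BOUNDS FOR WEIGHTING MARKOV EQUIVALENCE CLASSES BY LOCAL PRIORS ON ACYCLIC DIGRAPHS

Claude

*Autonomous unpublished manuscript*

#### Abstract

Priors on acyclic digraphs (ADG's) are usually products of local factors, whereas the statistical models correspond to Markov-equivalence classes. We study how nearly such a product can weight all classes equally. The *distortion* of a prior on the ADG's with $n$ vertices is the ratio of the masses of its heaviest and lightest classes; for the uniform prior on ADG's it is $n!$. If each factor depends on one parent set, the least possible distortion is asymptotic to $n!/\sqrt{3n}$. If each factor depends on the parent sets within distance $r$ of a vertex, where $1\le r\le (n-3)/12$, it is $\exp\Theta(n/r)$. If each factor depends on an induced subgraph with at most $k$ vertices, the distortion is at least $(n!)^{1-8k/\sqrt n}$, while $k=O(\sqrt{n\log n})$ permits distortion at most $2^{n+1}$ for large $n$. No symmetry in the vertex labels is assumed.

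**1. Introduction.** Andersson, Madigan and Perlman (1997), hereafter AMP, characterized the essential graph $D^*$ that represents the Markov-equivalence class $[D]$ of an acyclic digraph (ADG) $D$. One of their motives came from Bayesian model averaging. A prior that is uniform on ADG's weights each model by the size of its class, which ranges from 1 to $n!$. The third difficulty listed in their introduction is that this cannot in practice be repaired by reweighting individual ADG's unless the classes are represented explicitly. They did not give a formal version of this claim.

Much has since been learned about class sizes. Gillispie and Perlman (2001) tabulated them for small $n$, Schmid and Sly (2022) proved that the class of a uniformly random ADG has bounded expected size, and Wienöbst, Bannach and Liśkiewicz (2023) computed $|[D]|$ from $D^*$ in polynomial time. Thus the equalizing weight $1/|[D]|$ can be evaluated for any one ADG.

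The principal algorithms for model averaging, however, require the prior to factorize. Those of Tian and He (2009) and Kuipers and Moffa (2017) need a *modular* prior, with one factor for each parent set. Those of Friedman and Koller (2003) and Koivisto and Sood (2004) need an *order-modular* prior, whose bias among individual ADG's is discussed by Eaton and Murphy (2007). If some prior of this kind weighted the classes almost equally, averaging over essential graphs could be replaced by these algorithms. We know of no earlier lower bound that excludes this possibility, nor of a general upper bound better than $n!$.

Here we bound the *distortion*, that is, the ratio of the largest class weight to the smallest, under three notions of locality.

1. For modular weights, the optimal distortion lies between $n!/\sqrt{3n+2}$ and $n!/\sqrt{3n}$ when $n$ is large (Theorem 4.1).
2. For factors that see all parent sets within distance $r\ge1$ of a vertex, it lies between $(3/2)^{\lfloor n/(12r+3)\rfloor/2}$ and $3^{n/(3r)}$ (Theorem 5.1). Radius 1 removes the factorial, but bounded distortion requires radius proportional to $n$.
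3. For factors that see induced subgraphs on $k$ vertices, there is a threshold at $k=n^{1/2+o(1)}$, where the optimal distortion falls from $(n!)^{1-o(1)}$ to at most $2^{n+1}$. The lower bound persists when modular and order-modular factors are added (Theorem 6.1).

AMP showed that strong protection, the condition that singles out essential graphs among chain graphs satisfying their other requirements, involves only four vertices at a time. Our results show that the weighting of the classes admits no comparably local treatment.

Terminology and quoted results are collected in Appendices A and B. Section 2 defines the three kinds of weight, and Section 3 contains a counting lemma needed for two of the constructions. The theorems are proved in Sections 4–6. Their meaning for model averaging, and their limitations, are taken up in Section 7.

**2. Weights on acyclic digraphs: the distortion $\Delta(w)$.** Let $V=\{1,\dots,n\}$. A *weight* is a nonnegative function $w$ on the ADG's with vertex set $V$.

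Definition 2.1. Put $w[D]:=\sum_{D'\in[D]}w(D')$, and let $w_{\max}$ and $w_{\min}$ be the largest and smallest values of $w[D]$. The *distortion* of $w$ is
$$\Delta(w):=w_{\max}/w_{\min},$$
with $\Delta(w):=\infty$ if $w_{\min}=0$.

A member of a given class is determined by any of its well-numberings, so $|[D]|\le n!$. The complete and empty ADG's then show that a constant weight has distortion $n!$.

Definition 2.2. Let $B_D(v,r)$ be the set of vertices within distance $r$ of $v$ in the skeleton of $D$. A weight has *radius* $r$ if
$$w(D)=\prod_{v\in V}\varphi_v\big(\{(u,\mathrm{pa}_D(u)) : u\in B_D(v,r)\}\big)$$
for some nonnegative functions $\varphi_v$. The infimum of $\Delta(w)$ over such weights is denoted by $\Delta_r(n)$. A weight of radius 0 is *modular*, and is written $\prod_v\varphi_v(\mathrm{pa}_D(v))$.

Definition 2.3. A weight is a *$k$-configuration weight* if
$$w(D)=\prod_{A\subseteq V,\ |A|\le k}\psi_A(D_A)$$
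for some nonnegative functions $\psi_A$ of the induced subgraphs $D_A$. It is *order-modular* if
$$w(D)=\sum_\nu\prod_{v\in V}\chi_v\big(\mathrm{pr}_\nu(v),\mathrm{pa}_D(v)\big),\qquad \chi_v\ge0,$$
where $\nu$ ranges over the well-numberings of $D$ and $\mathrm{pr}_\nu(v)$ is the set of predecessors of $v$ under $\nu$.

All factors may depend arbitrarily on $n$ and on the labels. Throughout, $\mathbb E$ denotes the average over a uniformly random relabelling of the vertices, and logarithms are natural unless a base is shown.

**3. First bounds on the members of $[D]$.** A *run* of $D$ is a sequence of vertices $u_1,\dots,u_\ell$ with $\mathrm{pa}(u_{i+1})=\mathrm{fa}(u_i)$ for $i<\ell$. Its *base* is $S:=\mathrm{pa}(u_1)$ and its *top* is $K:=\mathrm{fa}(u_\ell)$, so its vertex set is $K\setminus S$.

Whenever $\mathrm{fa}(u)$ is the parent set of some vertex, call the least such vertex the successor of $u$. Distinct vertices have distinct families, hence distinct successors. The successor relation therefore divides $V$ into runs, which we call *the runs of $D$*. If they have bases $S_1,\dots,S_m$ and tops $K_1,\dots,K_m$, then, as formal sums,
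$$\sum_{v\in V}\big(\delta_{\mathrm{fa}(v)}-\delta_{\mathrm{pa}(v)}\big)=\sum_{j=1}^m\delta_{K_j}-\sum_{j=1}^m\delta_{S_j}.\tag{3.1}$$
Nothing cancels on the right, since no top is a parent set. The left side is unchanged by reversing an unprotected arrow.¹ By (A2), the set of tops and the multiset of bases thus depend only on $[D]$. The number of empty bases is the number $\sigma$ of sources.

Definition 3.1. The *frame* of $D$ is the map that assigns to each top the base of its run.

An ADG is determined by its frame together with the order of the vertices in each run.

Lemma 3.1. *The members of a class with $m$ runs and $\sigma$ sources have at most $2^{m-\sigma}$ distinct frames.*

Proof. Fix one member and index its runs in the order in which their first vertices occur in a well-numbering. Every element of $S_j$ lies in an earlier run. Hence $U_j:=K_1\cup\dots\cup K_j$ is the union of the first $j$ runs, and $S_j=K_j\cap U_{j-1}$.

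Call a rearrangement $(T_1,\dots,T_j)$ of $(S_1,\dots,S_j)$ *admissible* if:

(a) $T_i\subseteq K_i$ for each $i$, and the sets $R_i:=K_i\setminus T_i$ are disjoint with union $U_j$;

(b) there are no $i\ne i'$ such that $T_i$ meets $R_{i'}$ and $T_{i'}$ meets $R_i$.

Every frame is admissible with $j=m$, because a violation of (b) would give two vertices that are parents of each other. Let $N_j$ count the admissible sequences of length $j$, with $N_0=1$. It suffices to prove that $N_j\le2N_{j-1}$, and that $N_j\le N_{j-1}$ if $S_j=\varnothing$.

In an admissible sequence, $T_j\subseteq K_j\cap U_{j-1}=S_j$. If $T_j=S_j$, as must happen when $S_j=\varnothing$, deleting the last entry leaves an admissible sequence.

Otherwise $T_j\subsetneq S_j$, and $T_i=S_j$ for some $i<j$. Replace $T_i$ by $T_j$ and delete the last entry. The new $R_i$ is the old $R_i$ together with $S_j\setminus T_j=R_j\cap U_{j-1}$, so (a) holds. Since $T_j$ is contained in the old $T_i$, a new violation of (b) by $i,i'$ would give an old violation by $i,i'$ or by $j,i'$. So the new sequence is admissible.

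In the new sequence, $T_i\subsetneq S_j\subseteq K_i$. No other index $i'$ has this property. If one did, choose $x\in S_j\setminus T_i\subseteq R_i$ and $y\in S_j\setminus T_{i'}\subseteq R_{i'}$. Disjointness gives $x\in T_{i'}$ and $y\in T_i$, contrary to (b). Hence $i$, and with it the old sequence, can be recovered. Each of the two cases therefore accounts for at most $N_{j-1}$ sequences. □

Call $D$ *sorted* if $a<b$ for every unprotected arrow $a\to b$.²

Corollary 3.1. *Every class contains at least one and at most $2^{n-1}$ sorted ADG's.*

Proof. A member with the fewest arrows $a\to b$ such that $a>b$ is sorted, by (A2). The runs of a sorted ADG are increasing, so it is determined by its frame. □

**4. The optimal modular weight.** The main result of this section determines $\Delta_0(n)$ up to a factor $1+O(1/n)$. We state it with a companion result for sparse ADG's before giving the proofs.

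Theorem 4.1. (i) *For $n\ge4$, every modular weight has distortion at least $n!/\sqrt{3n+2}$.*

(ii) *For all sufficiently large $n$, some modular weight has distortion at most $n!/\sqrt{3n}$.*

Reversing an unprotected arrow exchanges the in-degrees of its ends. Thus the multiset of in-degrees is constant on each class, and distortion may also be defined among the classes with in-degrees at most $d$. Let $L(n,d)$ be the largest size of such a class, which is the distortion of a constant weight. Disjoint complete graphs show that $L(n,d)\ge((d+1)!)^{\lfloor n/(d+1)\rfloor}$.

Proposition 4.1. *Let $n\ge4$ and $d\ge2$. Among the classes with in-degrees at most $d$, every modular weight has distortion at least $L(n,d)/(d+1)^3$.*

For the lower bounds we may assume that the distortion is finite. Then every $\varphi_v(P)$ under consideration is positive, because $v$ has parent set $P$ in some ADG that is alone in its class. For $|P|\ne1$, take just the arrows from $P$ to $v$. For $P=\{u\}$, take $a\to u\leftarrow b$ and $u\to v$. Rescale each $\varphi_v$ so that $\varphi_v(\varnothing)=1$, and let $f_j$ be the average of $\log\varphi_v(P)$ over all $(v,P)$ with $v\notin P$ and $|P|=j$.

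Proof of Theorem 4.1(i). We compare two large classes with two small ones. Put
$$g(a,b):=\varphi_a(\{b\})+\varphi_b(\{a\}),\qquad p_{ab}:=\varphi_b(\{a\})/g(a,b).$$
Let $\gamma$ be the average of $\log g(a,b)$ over $a\ne b$, and set
$$\Gamma:=2\gamma+2\sum_{j=2}^{n-2}f_j+f_{n-1}.$$

Let $C_m$ be complete on $m\ge2$ vertices, the others being isolated. Pairing the orderings that differ by an exchange of the first two vertices gives
$$w[C_m]=\frac12\sum_{(v_0,\dots,v_{m-1})}g(v_0,v_1)\prod_{j=2}^{m-1}\varphi_{v_j}(\{v_0,\dots,v_{j-1}\}).$$
By concavity of the logarithm, $\mathbb E\log w[C_m]\ge\log(m!/2)+\gamma+\sum_{j=2}^{m-1}f_j$. Taking $m=n$ and $m=n-1$ yields
$$2\log w_{\max}\ge\Gamma+\log\frac{n!\,(n-1)!}{4}.\tag{4.1}$$

Next, divide $v_0,\dots,v_{n-1}$ into consecutive layers, and draw an arrow from each vertex to every vertex of every later layer. Let $A_0$ be the ADG with layer sizes $2,2,2,\dots$ and $A_1$ the ADG with layer sizes $1,2,2,\dots$. In either case the last layer may be a singleton. In $A_0$ and $A_1$ together, each in-degree $2,\dots,n-2$ occurs twice and $n-1$ occurs once.

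Every arrow leaving a layer of size 2 belongs to an immorality, so $[A_0]=\{A_0\}$. In a member of $[A_1]$, an arrow $v_i\to v_0$ with $i\ge3$ would force the new immorality $v_1\to v_0\leftarrow v_2$, by acyclicity. So $[A_1]$ has three members, given by the three moral orientations of the path $v_1-v_0-v_2$. Summed over these members, the factors of $v_0,v_1,v_2$ contribute
$$g(v_1,v_0)\,g(v_2,v_0)\,(1-p_{v_1v_0}p_{v_2v_0}).$$
Since $p_{ab}+p_{ba}=1$, we have $\sum p_{ab}^2\le\sum p_{ab}=n(n-1)/2$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\,p_{v_1v_0}p_{v_2v_0}=\frac{\sum_b\big(\sum_{a\ne b}p_{ab}\big)^2-\sum_{a\neq b} p_{ab}^2}{n(n-1)(n-2)}\ge\frac{n-3}{4(n-2)}.$$
Using concavity again,
$$2\log w_{\min}\le\mathbb E\log w[A_0]+\mathbb E\log w[A_1]\le\Gamma+\log\frac{3n-5}{4(n-2)}.\tag{4.2}$$
Subtracting (4.2) from (4.1), we obtain
$$\Delta(w)^2\ge\frac{(n!)^2}{3n+n/(n-2)}\ge\frac{(n!)^2}{3n+2}.\qquad\square$$

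Proof of Theorem 4.1(ii). Put $J:=\lceil\log_4(n/3)\rceil$ and $\beta:=(n/3)^{1/(2J)}$. For large $n$ we have $\sqrt2\le\beta\le2$ and $n-J-1\ge3$. Call the $J$ pairs $\{i-1,i\}$ with $n-J\le i\le n-1$ *marked*, and define
$$h(d):=\sum_{i=n-J}^{n-1}\big(\mathbf 1\{i-1\le d\}+\mathbf 1\{i\le d\}\big),\qquad H(\ell):=\sum_{d=0}^{\ell-1}h(d).$$
Thus $h(d)-h(d-1)$ is the number of marked pairs containing $d$. Also, $h(n-t)$ equals $2J$ for $t=1$, equals $2J-2t+3$ for $2\le t\le J+1$, and vanishes for $t>J+1$. The weight
$$w(D):=3^{\sigma(D)}\prod_{v\in V}\beta^{-h(|\mathrm{pa}(v)|)},$$
where $\sigma(D)$ is the number of sources, is modular and constant on each class. The assertion follows from the next two facts.

Fact 1. $w_{\min}\ge3\sqrt{3n}\,\beta^{-H(n)}$.

Proof. Let $v_0,\dots,v_{n-1}$ be a well-numbering of $D$. Call position $i$ *full* if $v_i$ has $i$ parents, and let $J'$ be the number of marked pairs with both positions full. Then
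$$H(n)-\sum_i h(|\mathrm{pa}(v_i)|)\ge\sum_{i\text{ not full}}\big(h(i)-h(i-1)\big)\ge J-J'.$$

Vertices in consecutive full positions are joined by an unprotected arrow. Reversing it exchanges them and leaves both positions full. Hence each maximal stretch of $\ell$ full positions within $\{n-J-1,\dots,n-1\}$ may be permuted in $\ell!\ge2^{\ell-1}$ ways, and $|[D]|\ge2^{J'}$.

If $\sigma(D)=1$, then $v_0,v_1,v_2$ induce a connected ADG without an immorality, whose class has at least three members. These vertices have no other parents, so the corresponding reversals can be made in $D$, independently of those above. In this case $|[D]|\ge3\cdot2^{J'}$.

In all cases, therefore, $3^{\sigma(D)}|[D]|\ge9\cdot2^{J'}$. Since $\beta\le2$, it follows that $w[D]\ge9\beta^{J}\beta^{-H(n)}=3\sqrt{3n}\,\beta^{-H(n)}$. □

Fact 2. *For large $n$, $w_{\max}\le3\,n!\,\beta^{-H(n)}$.*

Proof. Put $a(\ell):=3\,\ell!\,\beta^{-H(\ell)}$. In a given class, choose a member $D$ whose run lengths $\ell_1,\dots,\ell_m$ maximize $\prod\ell_j!$. By Lemma 3.1, $|[D]|\le2^{m-\sigma}\prod\ell_j!$. The in-degrees along a run of length $\ell$ are at least $0,1,\dots,\ell-1$, and $h$ is nondecreasing. Hence $w[D]\le\prod_ja(\ell_j)$, and we must show that this product is at most $a(n)$. Let the largest length be $n-p$; the case $p=0$ is trivial.

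*Case 1.* Suppose that $1\le p\le n/4$. Since $3\,\ell!\le3^\ell(\ell-1)!$, the other runs contribute at most $3^p(p-1)!$. Therefore
$$\frac{\prod_ja(\ell_j)}{a(n)}\le\prod_{t=1}^p\frac{3\max(t-1,1)\,\beta^{h(n-t)}}{n-t+1}.$$
The factor with $t=1$ equals 1. For $2\le t\le J+1$ the factor is at most $\frac43(t-1)2^{3/2-t}<1$. For $t>J+1$ it is $3(t-1)/(n-t+1)\le1$.

*Case 2.* Suppose that $p>n/4$. The runs can be split into two groups whose total lengths $q$ and $n-q$ lie in $[n/4,3n/4]$: take a longest run if its length is at least $n/4$, and otherwise collect runs until their total first reaches $n/4$. For a group of $k$ runs with total length $q$, the multinomial coefficient $q!/\prod\ell_j!$ is at least $k!$. The group thus contributes at most $q!\,3^k/k!\le4.5\,q!$. Consequently
$$\prod_ja(\ell_j)\le21\,q!\,(n-q)!\le21\cdot2^{-n/4}n!.$$
This is less than $a(n)$ for large $n$, because $H(n)\le2J(J+1)=O(\log^2n)$. This establishes Fact 2 and Theorem 4.1. □

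Proof of Proposition 4.1. First, $L(n,d)\le(d+1)L(n-1,d)$ for $n\ge2$. Indeed, let $v$ be childless in $D$. Deleting $v$ maps $[D]$ into a single class. The vertices joined to $v$ by lines in $D^*$ are parents of $v$ in $D$, and they are pairwise adjacent, since otherwise two of them would form an immorality with $v$. Once the other edges are oriented, these at most $d$ vertices are totally ordered, and acyclicity leaves at most $d+1$ orientations of the lines at $v$.

Now take an ADG $D_0$ on $n-3$ vertices whose class has size $L(n-3,d)$, and add a disjoint immorality to obtain $D$. We construct an ADG $\tilde D$ with the same in-degrees and no unprotected arrow. Begin with the immorality, and add the vertices of $D_0$ in a well-numbered order. If the next vertex requires $j\ge1$ parents and $t$ vertices are present, then $j\le t-3$. There are $\binom tj\ge t$ candidate parent sets. At most $t-1$ of them are families, because families of sizes 1 and 3 are both present. Choose a candidate that is not a family.

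By (A2), $[\tilde D]=\{\tilde D\}$. By concavity,
$$\mathbb E\log w[D]\ge\log|[D]|+\sum_vf_{|\mathrm{pa}_D(v)|}=\log L(n-3,d)+\mathbb E\log w[\tilde D].$$
Hence the distortion is at least $L(n-3,d)\ge L(n,d)/(d+1)^3$. □

**5. Weights of radius $r$.** A factor that sees neighboring parent sets can recognize unprotected arrows, and this changes the order of magnitude.

Theorem 5.1. *For all $n\ge1$ and $r\ge1$,*
$$(3/2)^{\lfloor n/(12r+3)\rfloor/2}\le\Delta_r(n)\le3^{n/(3r)}.$$
*In particular, $\log\Delta_r(n)=\Theta(n/r)$, uniformly for $1\le r\le(n-3)/12$.*

The upper bound comes from the following construction.

The Selection Rule. Give distinct powers of 2 as costs to the $n(n-1)$ possible arrows, and let the cost of an ADG be the sum of the costs of its arrows. Call $D$ *$r$-minimal* if, for every vertex $v$, no cheaper $D'\in[D]$ differs from $D$ only in edges with both ends in $B_D(v,r)$. Let $w$ be the indicator of the $r$-minimal ADG's.

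By (A2), the competitors $D'$ at $v$ are the ADG's reached by successively reversing unprotected arrows inside $B_D(v,r)$. These reversals, and their effect on the cost, are determined by the parent sets of the vertices in the ball. So $w$ has radius $r$. The cheapest member of each class is $r$-minimal, so $w_{\min}\ge1$. To bound $w_{\max}$ we need two facts.

Fact 3. *Let $D\sim D'$, and let $X$ be the vertex set of a nontrivial connected component of the graph formed by the edges on which they differ.*

(i) *Reversing only the differing edges within $X$, in either $D$ or $D'$, produces a member of $[D]$.*

(ii) *All vertices of $X$ have the same parents outside $X$, and these are the same in $D$ and $D'$.*

Proof. Take the sequence of reversals given by (A2). The parent sets of vertices in $X$ change only through reversals within $X$. Those reversals therefore remain valid when the others are omitted, which gives (i). No edge leaving $X$ is ever reversed. When $a\to b$ is reversed, $\mathrm{pa}(b)=\mathrm{fa}(a)$, so $a$ and $b$ have the same parents outside $X$. Connectedness gives (ii). □

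Fact 4. *If two $r$-minimal members $D,D'$ of a class orient a chain component $\tau$ of $D^*$ differently, then their roots in $\tau$ are at distance at least $2r-1$ in $\tau$.*

Proof. The differing edges are lines of $D^*$, so there is a set $X\subseteq\tau$ as in Fact 3. The reversals in Fact 3(i) change the costs of $D$ and $D'$ by opposite nonzero amounts. Hence $X$ is not contained in any ball of radius $r$.

By Fact 3(ii), no vertex of $X$ has a parent $p\notin X$, since otherwise $X\subseteq B_D(p,1)$. So $X$ contains a source $s$ of $D$ and a source $s'$ of $D'$. These are the two roots in $\tau$.

Let $Q$ be a shortest path from $s$ to $s'$ in $\tau$, and let $Y$ consist of $Q$ and its neighbors in $\tau$. We claim that $X\subseteq Y$. If not, some differing edge joins a vertex $u\in Y$ to a vertex $y\in\tau\setminus Y$. A shortest path from $s$ to $u$ within $Q\cup\{u\}$, followed by $y$, is chordless. By (A3), $u\to y\in D$. The same argument starting from $s'$ gives $u\to y\in D'$, a contradiction.

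If $Q$ had length at most $2r-2$, then $Y$, and hence $X$, would lie in the ball of radius $r$ about a middle vertex of $Q$. □

Proof of Theorem 5.1 (upper bound). Suppose that the $r$-minimal members of a class induce $j\ge2$ orientations of $\tau$. By Fact 4, the balls of radius $r-1$ in $\tau$ about their roots are disjoint, and each has at least $r$ vertices. Hence $j\le|\tau|/r$. Since $j\le3^{j/3}$ for every positive integer $j$, we obtain $j\le3^{|\tau|/(3r)}$, which also holds when $j=1$. Multiplying over the chain components gives $w_{\max}\le3^{n/(3r)}$.

(Lower bound.) Choose $\lfloor n/(12r+3)\rfloor$ disjoint groups of $12r+3$ vertices, and consider the ADG's all of whose edges lie within groups. For these ADG's, both the classes and any weight of radius $r$ factorize over the groups. The distortion is therefore at least the product of the distortions within the groups. It suffices to prove that $\Delta^2\ge3/2$ when $n=12r+3$ and $\Delta:=\Delta(w)<\infty$.

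Divide the vertices into three paths $P_1,P_2,P_3$ with $4r$ vertices each, and three further vertices $z,a,b$. For a tree $T$ not containing $a$ or $b$, and for $\rho\in T$, let $T^\rho$ denote $T$ oriented away from $\rho$, with all other vertices isolated. As $\rho$ varies, the ADG's $T^\rho$ form one class. Let $T^{\rho+}$ be obtained by adding $a\to\rho\leftarrow b$. It has no unprotected arrow, so
$$w_{\min}\le w(T^{\rho+})\le w_{\max}.\tag{5.1}$$

One of the two halves of $P_i$, say $Z_i$, satisfies $\sum_{\rho\in Z_i}w(P_i^\rho)\ge w_{\min}/2$. Form a tree $T$ by joining $z$, for each $i$, to the end of $P_i$ that is not in $Z_i$. Every $\rho\in Z_i$ is then at distance at least $2r+1$ from $z$. We claim that
$$w(T^\rho)\,w(P_i^{\rho+})=w(P_i^\rho)\,w(T^{\rho+}),\qquad\rho\in Z_i.\tag{5.2}$$

This holds factor by factor.³ If $v\in\{a,b\}$, or if $v$ is within distance $r$ of $\rho$ in $T$, then the ball about $v$ does not reach $z$. Passing from $P_i$ to $T$ then leaves the argument of $\varphi_v$ unchanged. For every other $v$, the ball does not contain $\rho$, so adding $a\to\rho\leftarrow b$ leaves that argument unchanged.

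By (5.1) and (5.2), $w(T^\rho)\ge w(P_i^\rho)/\Delta$ for $\rho\in Z_i$. Summing over $Z_1\cup Z_2\cup Z_3$ gives $w_{\max}\ge3w_{\min}/(2\Delta)$, as required. □

Remark 5.1. The lower bound uses only forests with in-degrees at most 2. Theorem 5.1 therefore remains true when attention is restricted to in-degrees at most $d$, for any $d\ge2$.

**6. Weights determined by small configurations.** One might instead correct a prior by counting immoralities, the four protecting configurations of AMP, or larger induced subgraphs. The next result locates the size at which this begins to help.

Theorem 6.1. (i) *Let $k\ge1$ and $w=w_1w_2w_3$, where $w_1$ is a $k$-configuration weight, $w_2$ is modular, and $w_3$ is either order-modular or identically 1. Then*
$$\Delta(w)\ge(n!)^{1-8k/\sqrt n}.$$

(ii) *For all sufficiently large $n$ there is a $k$-configuration weight with $k=O(\sqrt{n\log n})$ and distortion at most $2^{n+1}$.*

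Proof. (i) We may assume that $k\le\sqrt n/8$, that $w_{\min}=1$, and that $\lambda:=\log\Delta(w)$ is finite. Put $q:=\lceil k\sqrt n\rceil$ and $m:=n-2q-4$. Then $q\ge8k^2$. Since $k\sqrt n\ge8$, we also have $2q+4\le3k\sqrt n\le3n/8$, so $m\ge2$.

For $z\in\{0,1\}^q$, define an ADG $D_z$ as follows. Take an immorality $a\to o\leftarrow b$ and a path
$$o\to x_1\to y_1\to\cdots\to x_q\to y_q\to u.$$
Add vertices $c_1,\dots,c_m$, with $u\to c_j$ for all $j$ and $c_j\to c_l$ for $j<l$. If $z_i=0$, draw $x_i\to c_j$ for all $j$. If $z_i=1$, draw $x_i\to c_j$ for odd $j$ and $y_i\to c_j$ for even $j$. These ADG's have three properties.

(P1) Each has exactly two well-numberings, which differ by exchanging $a$ and $b$. The number of predecessors and the number of parents of each vertex do not depend on $z$.

(P2) The subgraph induced by any $k$ vertices depends on at most $k$ coordinates of $z$.

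(P3) If $z\ne0$, then $[D_z]=\{D_z\}$. The class $[D_0]$ contains the $m!$ ADG's obtained by permuting $c_1,\dots,c_m$.

The first two are immediate. For (P3), note that a parent set can be the family only of its last element. By inspection, this occurs only for the sets $\mathrm{pa}(c_{j+1})$, and $\mathrm{pa}(c_{j+1})=\mathrm{fa}(c_j)$ exactly when $z=0$. Now apply (A2).

By (P1), an order-modular $w_3(D_z)$ is a product of one factor depending on $\{a,b\}$ and one factor $\chi_v$ for each other vertex. Under random relabelling, the distribution of each of these factors does not depend on $z$. The same is true of the factors of $w_2$.

All relabellings of $D_z$ with $z\ne0$ have positive weight, by (P3). By the preceding paragraph, (P2) and the inequality $q>k$, each factor occurring in a relabelling of $D_0$ also occurs in one of these, and so is positive. Thus
$$F(z):=\mathbb E\log w(D_z)$$
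is finite. The contributions of $w_2$ and $w_3$ to $F$ are constant, so by (P2) $F$ is a polynomial of degree at most $k$. By (P3) and concavity,
$$0\le F(z)\le\lambda\quad(z\ne0),\qquad F(0)+\log m!\le\lambda.\tag{6.1}$$

We next show that $F(0)\ge-2k^2\lambda/q$.⁴ Suppose that $F(0)=-\theta<0$. Let $G(p)$ be the mean of $F(z)$ when the $z_i$ are independent Bernoulli$(p)$ variables. Then $G$ is a polynomial of degree at most $k$ with values in $[-\theta,\lambda]$ on $[0,1]$. Moreover,
$$G(0)=-\theta,\qquad G(1/q)\ge-(1-1/q)^q\,\theta\ge-\theta/e.$$
By (B1), $(1-1/e)\theta\le k^2(\lambda+\theta)/q$. Since $k^2/q\le1/8$, this gives $\theta\le2k^2\lambda/q$.

It now follows from (6.1) that $\log m!\le(1+2k/\sqrt n)\lambda$. On the other hand, $\log n!\ge(n/2)\log n$, so
$$\log m!\ge\log n!-3k\sqrt n\log n\ge(1-6k/\sqrt n)\log n!.$$
Together these give $\lambda\ge(1-8k/\sqrt n)\log n!$.

(ii) For distinct $a,b,c$, let $\xi_{abc}(D)$ indicate that $c$ is a parent of exactly one of $a$ and $b$. An arrow $a\to b$ is unprotected if and only if $\xi_{abc}=0$ for all $c$. Let $Q$ be the polynomial of (B2) with $N=n-2$ and $\eta=n^{-4}$, and define
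$$w(D):=\exp\Big(-n^2\sum_{a>b}\mathbf 1\{a\to b\in D\}\;Q\big((\xi_{abc}(D))_{c\ne a,b}\big)\Big).$$
Expanding $Q$ into monomials shows that $w$ is a $k$-configuration weight with $k=\deg Q+2=O(\sqrt{n\log n})$.

If $D$ has $j$ unprotected arrows $a\to b$ with $a>b$, then $|\log w(D)+n^2j|\le1/2$. By Corollary 3.1,
$$e^{-1/2}\le w[D]\le e^{1/2}\big(2^{n-1}+n!\,e^{-n^2}\big).$$
Hence $\Delta(w)\le e(2^{n-1}+1)\le2^{n+1}$. □

**7. Consequences for model averaging.**

1. *Posterior odds.* Suppose that equivalent ADG's have equal marginal likelihoods. Replacing the uniform prior on essential graphs by a prior proportional to $w$ multiplies the posterior odds of $[D]$ against $[D']$ by $w[D]/w[D']$, whatever the data. Thus $\Delta(w)$ is exactly the largest error in posterior odds. It is a worst-case measure: for a given data set, the extreme classes may carry little posterior mass.

2. *Other specified weights.* Suppose that the desired class weight has the form $\pi(D)=\prod_v\pi_v(\mathrm{pa}_D(v))>0$ and is constant on classes. Examples are a fixed penalty per edge and the exponential families of Byrne and Dawid (2015). The error of $w$ relative to $\pi$ is $\Delta(w/\pi)$. Multiplication or division by $\pi$ preserves the radius, and also the form assumed in Theorem 6.1(i). Theorems 4.1, 5.1 and 6.1(i) therefore hold unchanged for every such target.

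3. *Open questions.* We have not determined the constant in the exponent of $\Delta_r(n)$, and a factor of order $\sqrt{\log n}$ separates the two parts of Theorem 6.1. Our lower bounds also do not cover factors that couple the entire parent sets of distant vertices. It would be interesting to know whether such factors, each involving a bounded number of parent sets, can achieve subexponential distortion.

## APPENDIX A

**Graphs.** We follow the terminology of AMP. Directed edges are *arrows* and undirected edges are *lines*. The *family* of $v$ is $\mathrm{fa}(v):=\mathrm{pa}(v)\cup\{v\}$, and $v$ is a *source* if $\mathrm{pa}(v)=\varnothing$. A *well-numbering* lists each vertex after its parents. An *immorality* is an induced subgraph $a\to b\leftarrow c$, and a digraph without one is *moral*. An arrow $a\to b$ is *unprotected* (or covered) if $\mathrm{pa}(b)=\mathrm{fa}(a)$. The *essential graph* $D^*$ retains the arrows common to all members of $[D]$ and has lines in place of the other arrows of $D$. Its *chain components* are the connected components that remain when its arrows are deleted.

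We use the following known results.

(A1) Two ADG's are Markov equivalent, written $D\sim D'$, exactly when their skeletons and their immoralities coincide [Verma and Pearl (1990); AMP, Theorem 2.1].

(A2) Reversing an unprotected arrow produces an equivalent ADG. If $D\sim D'$, then $D$ can be transformed into $D'$ by a sequence of such reversals involving only the edges on which $D$ and $D'$ differ [Chickering (1995); AMP, Lemma 3.1 and the proof of Lemma 3.2]. In particular, $[D]=\{D\}$ if and only if $D$ has no unprotected arrow.

(A3) Every member of $[D]$ orients each chain component $\tau$ of $D^*$ acyclically and without immoralities [AMP, Proposition 4.2]. Consequently, every chordless path in $\tau$ that starts at a vertex with no parent in $\tau$ is directed away from that vertex. There is thus exactly one such vertex, called the *root* [see also Bernstein and Tetali (2017), Proposition 2].

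## APPENDIX B

**Polynomials.**

(B1) (Markov's inequality.) If a real polynomial $G$ of degree at most $k$ maps $[0,1]$ into an interval of length $R$, then $|G'|\le k^2R$ on $[0,1]$.

(B2) For $2^{-N}\le\eta\le1/3$ there is a real polynomial $Q$ in $N$ variables, of degree $O(\sqrt{N\log(1/\eta)})$, such that $|Q(x)-\mathbf 1\{x=0\}|\le\eta$ for all $x\in\{0,1\}^N$ [Buhrman, Cleve, de Wolf and Zalka (1999); de Wolf (2008)].

## ENDNOTES

1. Up to sign and an additive constant, the left side of (3.1) is the standard imset of Studený (2005), whose invariance on classes is well known. Tops and bases play the roles that cliques and separators play in the exact count of Wienöbst, Bannach and Liśkiewicz (2023).
2. Ordering the ends of covered arrows by their labels was used for symmetry breaking in structure search by van Beek and Hoffmann (2015).
3. Gluing together graphs that look alike locally is a familiar device in distributed computing; see, for example, Göös and Suomela (2016).
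4. This use of Markov's inequality follows the lower bound of Nisan and Szegedy (1994) for the approximate degree of the OR function.
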